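# From Safety to Dissipativity: The Price of Compositional Certificates with Quadratic Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional methods certify a large network by giving each subsystem a storage function and a quadratic supply rate, and then checking one matrix inequality. We determine how much this decomposition loses. The subsystems are nonlinear, known through noisy data, and linearly coupled. Their storage functions are quadratic and nonincreasing along the isolated closed-loop dynamics. Safety means that all sublevel sets of the total storage, from a given level upward, are invariant. We first prove a *converse theorem*: if the network is safe after its coupling is multiplied by an index of the individual subsystems, assumed finite, then the original network has a compositional certificate. The index depends on neither the size nor the topology of the network. We then prove an *optimality theorem* for every finite library of subsystems with positive definite, superquadratic dissipation and invertible internal-input matrices. Unless P = NP, no sound polynomial-time test has a smaller worst-case loss than dissipativity, measured against the monolithic barrier inequality over networks with real weights. For even dissipation functions with an additional convexity property, and with self-loops allowed, the loss is exactly a ratio of Gaussian to non-Gaussian moments. For exactly known Lorenz subsystems with cubic damping, it equals 3.

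## 1 Introduction

Direct data-driven methods certify a controller for every model that could have produced a recorded trajectory (De Persis and Tesi, 2020; Bisoffi et al., 2022). Together with barrier certificates (Prajna and Jadbabaie, 2004), they give safety guarantees for unknown nonlinear systems; see Samari et al. (2026) for a survey. For a network, however, the barrier inequality involves all states at once, and checking it directly soon becomes impractical.

Dissipativity theory offers a way around this (Willems, 1972; Arcak et al., 2016). Akbarzadeh et al. (2024) derive a quadratic *control storage certificate* (CSC) for each subsystem from one noisy trajectory. A linear matrix inequality (LMI) on the supply rates then makes the sum of the CSCs a *control barrier certificate* (CBC) for the network. Later data-driven compositional results cover monotone networks (Alavi et al., 2026) and infinite networks (Zaker et al., 2026).

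These conditions are sufficient only. When they fail, one does not know whether the network is close to being unsafe, or whether the decomposition discarded a margin that grows with the number of subsystems. Nor does one know whether a more expensive method, still running in polynomial time, would be fundamentally better.

The converse results known to us concern other settings. For exactly known linear subsystems, a separable quadratic storage function can be certified compositionally without loss (Meissen et al., 2015); Jokić and Nakić (2020) construct neutral supply rates for acyclic linear networks. For nonlinear systems, invariance of a *product* set is exactly compositional (Cherkaoui Dekkaki et al., 2026), but sublevel sets of a sum are not products. The matrix cube theorem of Ben-Tal and Nemirovski (2002) bounds the loss of a related relaxation for LMIs with interval uncertainty.

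**Key contributions.** We measure the loss as a factor in the coupling strength. Storage functions are quadratic, and each isolated closed-loop subsystem is assumed to dissipate its storage.

1. *A size-independent converse* (Theorem 4.2). The loss is at most an index of the individual subsystems, for every topology and every number of subsystems. One version starts from the barrier inequality. The other starts from invariance of the sublevel sets itself.
2. *Optimality* (Theorem 5.6). Fix any finite library of subsystems with positive definite, superquadratic dissipation and invertible internal-input matrices. If dissipativity loses a factor on a single network, then guaranteeing any smaller factor is NP-hard. This needs no convexity, symmetry or polynomial structure.
3. *The exact loss* (Theorem 5.7). If the dissipation functions are also even and hardening (Definition 3.2), and self-loops are allowed, the bound in the converse is exact.

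The tools come from approximation algorithms. Rounding with random signs follows Nemirovski et al. (1999) and Deshpande et al. (2011). Gaussian moments are known approximation thresholds for $\ell_p$ problems (Kindler et al., 2010; Guruswami et al., 2016). In particular, for the scalar dissipation $|x|^p$ our threshold is essentially the known one for $\ell_p$ subspace approximation. Our index generalizes the squared type-2 constant, whose role in quadratic maximization is studied by Bhattiprolu et al. (2021). The principle that a gap instance yields a hardness result is due to Raghavendra (2008), for constraint satisfaction under the Unique Games Conjecture. We establish that principle for barrier inequalities with general vector-valued subsystems, assuming only P ≠ NP.

## 2 Problem formulation

### 2.1 Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\dagger$ denotes the Moore–Penrose inverse. We write $[L]=\{1,\dots,L\}$ and $(2p-1)!!=1\cdot3\cdots(2p-1)$. A function $f$ is *superquadratic* if $f(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$. Its *convex envelope* is its largest convex minorant.

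### 2.2 Individual subsystems

A subsystem is given by
$$\Xi_i:\quad \dot x_i=A_i\mathcal R_i(x_i)+B_iu_i+D_iw_i,\qquad x_i,w_i\in\mathbb R^{n_i}.$$
The dictionary $\mathcal R_i$ is locally Lipschitz and need not be polynomial. The matrix $D_i$ is known. The matrix $[A_i\ B_i]$ is only known to be *consistent* with the data described in Section 3.

Each subsystem carries a locally Lipschitz decentralized controller $u_i=k_i(x_i)$ and a storage function $\mathcal S_i(x_i)=x_i^\top P_ix_i$ with $P_i\succ0$. A *library* $\mathfrak L$ is a set of such subsystems, together with their data, controllers and storage functions.

### 2.3 Interconnected networks

**Definition 2.1.** Given $N$ subsystems and a real matrix $M$, the network $\Xi(M)$ is defined by $w=Mx$, where $x=[x_1;\dots;x_N]$ and $w=[w_1;\dots;w_N]$. It is *loop-free* if the diagonal blocks of $M$ vanish.

A network over a library may use each member any number of times. The consistent models of different nodes vary independently. With $P=\mathsf{blkdiag}(P_i)$ and $D=\mathsf{blkdiag}(D_i)$, put
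$$\mathcal B(x)=\sum_i\mathcal S_i(x_i),\qquad W=PDM+(PDM)^\top .$$

### 2.4 Control storage and barrier certificates

Let $\mathsf L$ denote the Lie derivative along the closed loop.

**Definition 2.2.** Fix a level $\beta\ge0$. Each condition below is required for all consistent models.

(a) $\Xi(M)$ is *safe* if every solution satisfies $\mathcal B(x(t))\le\max\{\mathcal B(x(0)),\beta\}$ for all $t\ge0$.

(b) $\mathcal B$ is a *CBC* for $\Xi(M)$ if, for some rate $\lambda\ge0$, one has $\mathsf L\mathcal B\le-\lambda(\mathcal B-\beta)$ everywhere.

(c) $\Xi(M)$ *passes the compositional test* if, for some rate $\lambda\geq0$, there are polynomials $s_i$ of degree at most two such that
$$\mathsf L\mathcal S_i\le-\lambda\mathcal S_i(x_i)+s_i(w_i,x_i)\quad\text{for all }x_i,w_i,\tag{2.1}$$
$$\sum_i s_i\big((Mx)_i,x_i\big)\le\lambda\beta\quad\text{for all }x.\tag{2.2}$$

Condition (2.1) says that $\mathcal S_i$ is a CSC, and (2.2) is one LMI. Clearly (c) ⇒ (b) ⇒ (a). If $\mathcal B\le\eta$ on an initial set and $\mathcal B\ge\mu>\max\{\eta,\beta\}$ on an unsafe set, then (a) excludes all trajectories from the first to the second.

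**Remark 2.3.** Akbarzadeh et al. (2024) use $\beta=0$ and homogeneous supply rates, and impose (2.1) on bounded sets. We work globally because a sublevel set at a level proportional to $N$ contains states with $\|x_i\|$ of order $\sqrt N$. Their matrix inequalities on bounded sets are addressed in Proposition 4.4.

**Definition 2.4.** The *price* $\gamma^*(\mathfrak L)$ is the supremum of all $\gamma\ge1$ for which there are a network over $\mathfrak L$ and a level such that $\mathcal B$ is a CBC for $\Xi(\gamma M)$, while $\Xi(M)$ fails the compositional test. It equals $1$ if there is no such $\gamma$. Restricting to loop-free networks defines $\gamma^*_{\rm lf}(\mathfrak L)$.

> **Problem 2.5.** Determine the price from the data of the individual subsystems, and decide whether a polynomial-time method can have a smaller one.

## 3 Data-driven dissipation of subsystems

We drop the index $i$ while discussing one subsystem. Let $\mathcal N$, $\mathcal U$, $\mathcal W$ and $\mathcal X^1$ collect samples of $\mathcal R(x)$, $u$, $w$ and noisy derivatives along one trajectory. Put $\mathcal V=[\mathcal N;\mathcal U]$ and $\mathcal Y=\mathcal X^1-D\mathcal W$. Given a noise bound $\Psi$, the model $C=[A\ B]$ is consistent if
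$$(\mathcal Y-C\mathcal V)(\mathcal Y-C\mathcal V)^\top\preceq\Psi\Psi^\top .$$
We assume that the true model is consistent, and that $z(x)=[\mathcal R(x);k(x)]$ lies in the range of $\mathcal V$ for every $x$. The latter holds if $\mathcal V$ has full row rank. It also holds for the controllers parametrized by Akbarzadeh et al. (2024).

The *dissipation* of the subsystem is
$$d(x)=\min_{C\text{ consistent}}\ -2x^\top PCz(x).$$
The next lemma uses the standard ellipsoidal description of the consistent models (Bisoffi et al., 2022).

**Lemma 3.1.** Let $\hat C=\mathcal Y\mathcal V^\dagger$ and $\Delta=\Psi\Psi^\top-(\mathcal Y-\hat C\mathcal V)(\mathcal Y-\hat C\mathcal V)^\top$. The minimum above is attained, and
$$d(x)=-2x^\top P\hat Cz(x)-2\|\Delta^{1/2}Px\|\,\|\mathcal V^\dagger z(x)\| .$$

**Proof.** The rows of $\mathcal Y-\hat C\mathcal V$ are orthogonal to those of $\mathcal V$. Hence $C$ is consistent exactly when $(C-\hat C)\mathcal V\mathcal V^\top(C-\hat C)^\top\preceq\Delta$. Since $z=\mathcal V\mathcal V^\dagger z$, the Cauchy–Schwarz inequality gives
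$$x^\top P(C-\hat C)z\le\|\Delta^{1/2}Px\|\,\|\mathcal V^\dagger z\|.$$
Equality holds for $C=\hat C+\Delta^{1/2}\Upsilon\mathcal V^\dagger$ with a suitable rank-one contraction $\Upsilon$. ■

Thus $d$ is continuous and $d(0)=0$. The largest value of $\mathsf L\mathcal B(x)$ over the consistent models is $x^\top Wx-\sum_id_i(x_i)$. Consequently, safety is equivalent to
$$x^\top Wx\le\sum_id_i(x_i)\quad\text{whenever }\mathcal B(x)\ge\beta,\tag{3.1}$$
and the CBC condition is equivalent to
$$x^\top Wx\le\sum_id_i(x_i)-\lambda(\mathcal B(x)-\beta)\quad\text{for all }x.\tag{3.2}$$

**Definition 3.2.** Let $d\ge0$. Its *Gaussian index* $\mathfrak g(d)$ is the least $\gamma\ge1$ such that
$$\mathbb E\,d(Z)\le\gamma\,\mathbb E\,d(Y)$$
for every finitely supported random vector $Y$ and the centered Gaussian vector $Z$ with $\mathbb EZZ^\top=\mathbb EYY^\top$. It is $\infty$ if no such $\gamma$ exists.

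The *sign index* $\mathfrak s(d)$ is defined in the same way, with $Z$ ranging over the finite sums $\sum_j\varepsilon_jv_j$ that have this second moment. Here the $v_j$ are fixed vectors and the $\varepsilon_j$ are independent uniform signs.

The function $d$ is *hardening* if $s\mapsto d(x+\sqrt s\,v)+d(x-\sqrt s\,v)$ is convex on $[0,\infty)$ for all $x,v$.

**Lemma 3.3.** Let $d,d'\ge0$ be continuous.

(i) If $ad'\le d\le bd'$ with $0<a\le b$, each index of $d$ is at most $b/a$ times the corresponding index of $d'$.

(ii) If $d$ is hardening, then $\mathfrak s(d)\le\mathfrak g(d)$.

(iii) A $C^4$ function with nonnegative fourth derivative along every line is hardening. This includes all nonnegative polynomials of degree at most four.

(iv) Let $d$ be a finite sum of terms $(x^\top Hx)^j$ with $H\succeq0$ and $1\le j\le p$, including a nonzero term with $j=p$. Then $d$ is hardening and $\mathfrak g(d)=(2p-1)!!$.

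**Proof.** Part (i) follows from the definition.

For (ii), let $g$ be standard normal. Jensen's inequality applied to $s=g^2$ gives $\mathbb E\,d(x+\varepsilon v)\le\mathbb E\,d(x+gv)$. Now replace the signs in $Z$ by independent normal variables, one at a time.

For (iii), put $\varphi(t)=d(x+tv)+d(x-tv)$. The derivative of $\varphi(\sqrt s)$ is $\frac12\int_0^1\varphi''(u\sqrt s)\,du$. It is nondecreasing in $s$ because $\varphi''$ is even and convex.

For (iv), each term is a positive multiple of the Gaussian average of $(g^\top H^{1/2}x)^{2j}$, so (iii) applies. For Gaussian $Z$, the variable $Z^\top HZ$ is a nonnegative combination of squared standard normals. Minkowski's and Jensen's inequalities give
$$\mathbb E(Z^\top HZ)^j\le(2j-1)!!\,(\mathbb E\,Y^\top HY)^j\le(2j-1)!!\,\mathbb E(Y^\top HY)^j .$$
For the lower bound, take $Y=\pm tv$ with the leading form of $d$ positive at $v$, and let $t\to\infty$. ■

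In particular, both indices are finite whenever $d$ lies between two positive multiples of $\|x\|^2+\|x\|^{2p}$.

## 4 Construction of CSCs from network safety

We first identify the obstructions to the compositional test. A *pseudo-state* consists of a square-integrable random network state $X$ and finitely supported random vectors $Y_i$, where $Y_i$ has the same mean and second moment as $X_i$. Its *excess* is
$$\mathcal E=\mathbb E\,X^\top WX-\sum_i\mathbb E\,d_i(Y_i).$$

**Lemma 4.1.**

(i) The test is passed with rate $\lambda$ if and only if $\mathcal E\le-\lambda(\mathbb E\mathcal B(X)-\beta)$ for all pseudo-states.

(ii) It is passed with some rate if and only if $\mathcal E\le0$ for all pseudo-states with $\mathbb E\mathcal B(X)\ge\beta$.

If the respective inequality holds even when only second moments are required to match, one can take
$$s_i(w_i,x_i)=2x_i^\top P_iD_iw_i-x_i^\top\Gamma_ix_i+c_i.\tag{4.1}$$

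**Proof.** Put $g_i=d_i-\lambda\mathcal S_i$, so that (2.1) reads $2x_i^\top P_iD_iw_i-g_i(x_i)\le s_i(w_i,x_i)$.

Suppose the test is passed, and take a pseudo-state. By linear regression, $(MX)_i=T_iX_i+t_i+R_i$, with $R_i$ centered and uncorrelated with $X_i$. Let $R_i'$ be a copy of $R_i$ independent of $Y_i$. The pair $(T_iY_i+t_i+R_i',Y_i)$ has the same first and second moments as $((MX)_i,X_i)$. Evaluate (2.1) at this pair, take expectations, sum, and use (2.2). This gives the inequality in (i).

Conversely, let $\mathcal K$ be the convex set of all possible tuples $m=(\mathbb EX_i,\mathbb EX_iX_i^\top)_i$. On $\mathcal K$ define
$$U(m)=\sup\mathbb E\,X^\top WX,\qquad V(m)=\lambda\beta+\inf\sum_i\mathbb E\,g_i(Y_i),$$
where $X$ and the finitely supported $Y_i$ have the prescribed moments. Mixing distributions shows that $U$ is concave and $V$ is convex. By hypothesis $U\le V$, so both are finite.

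Since they have the same domain, some affine function lies between them (Rockafellar, 1970, Theorem 31.1). Evaluating it at deterministic states gives quadratic polynomials $q_i$ with
$$x^\top Wx\le\sum_iq_i(x_i)\le\sum_ig_i(x_i)+\lambda\beta .$$
The numbers $b_i=\sup(q_i-g_i)$ are therefore finite and sum to at most $\lambda\beta$. Hence $s_i=2x_i^\top P_iD_iw_i-q_i(x_i)+b_i$ satisfies (2.1) and (2.2). Using only second moments in $\mathcal K$ produces $q_i$ without linear terms, which is (4.1).

Necessity in (ii) follows from (i). For sufficiency, the pairs $(\mathbb E\mathcal B(X)-\beta,\mathcal E)$ form a convex set that misses the open positive quadrant. So $a(\mathbb E\mathcal B(X)-\beta)+b\mathcal E\le0$ for some $a,b\ge0$, not both zero. The first coordinate can be positive, hence $b>0$. Apply (i) with $\lambda=a/b$. ■

We can now state the converse theorem.

**Theorem 4.2.** Consider any network with $d_i\ge0$ for all $i$, any level $\beta\ge0$, and a finite $\gamma$.

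(a) If $\gamma\ge\max_i\mathfrak g(d_i)$ and $\mathcal B$ is a CBC for $\Xi(\gamma M)$ with rate $\lambda$, then $\Xi(M)$ passes the compositional test with rate $\lambda/\gamma$.

(b) If $\gamma\ge\max_i\mathfrak s(d_i)$ and $\Xi(\gamma M)$ is safe, then $\Xi(M)$ passes the compositional test.

In both cases the supply rates can be taken of the form (4.1). Moreover, $c_i=0$ if $\beta=0$, and $\Gamma_i\succeq0$ if the network is loop-free.

**Proof.** Take $X$ and $Y_i$ with matching second moments, and put $\Sigma=\mathbb EXX^\top$.

For (a), evaluate (3.2) for $\gamma M$ at a centered Gaussian vector $Z$ with covariance $\Sigma$. Taking expectations gives
$$\gamma\operatorname{tr}(W\Sigma)+\lambda(\operatorname{tr}(P\Sigma)-\beta)\le\sum_i\mathbb E\,d_i(Z_i)\le\gamma\sum_i\mathbb E\,d_i(Y_i).$$
Divide by $\gamma$ and apply Lemma 4.1(i).

For (b), suppose $\operatorname{tr}(P\Sigma)\ge\beta$. Diagonalizing $P^{1/2}\Sigma P^{1/2}$ gives $\Sigma=\sum_jv_jv_j^\top$ with $v_j^\top Pv_l=0$ for $j\ne l$. Every realization of $Z=\sum_j\varepsilon_jv_j$ then has $\mathcal B(Z)=\operatorname{tr}(P\Sigma)\ge\beta$. By (3.1) for $\gamma M$,
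$$\gamma\operatorname{tr}(W\Sigma)\le\sum_i\mathbb E\,d_i(Z_i)\le\gamma\sum_i\mathbb E\,d_i(Y_i),$$
and Lemma 4.1(ii) applies.

Evaluating (2.1) and (2.2) at zero gives $c_i\ge0$ and $\sum_ic_i\le\lambda\beta$. Finally, (2.2) implies $W\preceq\mathsf{blkdiag}(\Gamma_i)$, and the diagonal blocks of $W$ vanish in a loop-free network. ■

**Remark 4.3.** The storage functions and controllers are unchanged in Theorem 4.2, so it also applies to design. If a monolithic search over separable quadratic barriers and decentralized controllers succeeds for $\gamma M$, with Gaussian indices at most $\gamma$, then the compositional search is feasible for $M$.

On bounded state sets, the closed loop is often written as $F(x_i)x_i$ and certified by a state-dependent matrix inequality. For that formulation, the loss is bounded by the subsystem dimension alone.

**Proposition 4.4.** Let the network be loop-free and $\bar n=\max_in_i$. Let $\mathcal F_i$ be nonempty sets of matrices, such as the closed-loop matrices over a state set and all consistent models. Suppose that
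$$\mathsf{blkdiag}(P_iF_i+F_i^\top P_i+\lambda P_i)+\bar nW\preceq0\quad\text{for all }F_i\in\mathcal F_i.$$
Then there are $\Gamma_i\succeq0$ such that $W\preceq\mathsf{blkdiag}(\Gamma_i)$ and $P_iF+F^\top P_i+\lambda P_i\preceq-\Gamma_i$ for all $F\in\mathcal F_i$.

**Proof.** Put $g_i(v)=\inf_{F\in\mathcal F_i}-v^\top(2P_iF+\lambda P_i)v$. Then $\bar n\,x^\top Wx\le\sum_ig_i(x_i)$, and taking a single nonzero block shows that $g_i\ge0$. The left side is affine in each $x_i$ separately. So the $g_i$ may be replaced, one at a time, by their convex envelopes $\bar g_i$.

Each $\bar g_i$ is nonnegative, convex, even and homogeneous of degree two, hence the square of a seminorm. John's ellipsoid theorem (John, 1948), applied modulo its kernel, gives $\Gamma_i\succeq0$ with $v^\top\Gamma_iv\le\bar g_i(v)\le n_iv^\top\Gamma_iv$. Both claims follow. ■

## 5 Optimality of the compositional test

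Throughout this section the library is fixed. The input of a test is a list of node types, a rational matrix $M$, and a rational level.

**Assumption 5.1.** The library $\mathfrak L$ is finite. For each member, $P$ and $D$ are rational, $D$ is invertible, and $d$ is superquadratic with $d(x)>0$ for $x\ne0$.

We will build large networks whose coupling holds the state near a subspace. Either the subspace contains a vector that turns a pseudo-state into a real unsafe state, or all its vectors produce nearly Gaussian populations of subsystem states. Deciding which case holds is NP-hard.

### 5.1 Flat subspaces

A vector $\zeta\in\mathbb R^L$ is *$\delta$-peaked* if $\|\zeta\|\le1/\delta$ and $\|\zeta\|_\infty>\delta$. For a finite set $V$, a subspace $H\subseteq(\mathbb R^L)^V$ is *$\delta$-flat* if every $\xi\in H$ has at most $\delta|V|$ blocks $\xi_v$ that are $\delta$-peaked. A *labeling vector* is one whose blocks are all standard basis vectors.

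A label cover instance is a regular graph $(V,E)$ with maps $\pi_{e,v}:[L]\to[L']$ for each edge $e$ and each endpoint $v$ of $e$. An assignment $j:V\to[L]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(j(u))=\pi_{e,v}(j(v))$.

**Theorem 5.2** (Guruswami et al., 2016; see also Briët et al., 2017). For every $\epsilon>0$ there is $t$ such that, for every $\varsigma>0$ and suitable constants $L,L'$, it is NP-hard to distinguish fully satisfiable instances from instances in which no assignment satisfies more than $\epsilon|E|$ edges. This holds for instances with the following properties:

- Every fiber of every $\pi_{e,v}$ has at most $t$ elements.
- For each $v$ and $j\ne j'$, at most a fraction $\varsigma$ of the edges at $v$ have $\pi_{e,v}(j)=\pi_{e,v}(j')$.
- Every set of $a|V|$ vertices spans at least $a^2|E|/2$ edges.

The next lemma is the decoding argument of those two papers, in the form we need.

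**Lemma 5.3.** For every $\delta\in(0,1)$ there is $L$ such that it is NP-hard to distinguish rational subspaces of $(\mathbb R^L)^V$ that contain a labeling vector from those that are $\delta$-flat.

**Proof.** Take $\epsilon=\delta^{10}/100$, the corresponding $t$, $h=16t^2/\delta^4$, and $\varsigma=\delta^2/(4h^2)$. Define $H$ by the equations
$$\sum_{j\in\pi_{e,u}^{-1}(l)}\xi_u(j)=\sum_{j\in\pi_{e,v}^{-1}(l)}\xi_v(j),\qquad e=\{u,v\}\in E,\ l\in[L'].$$
A fully satisfying assignment gives a labeling vector in $H$.

Suppose some $\xi\in H$ has peaked blocks on a set $V'$ of more than $\delta|V|$ vertices. For $v\in V'$ put
$$I_v=\{j:|\xi_v(j)|\ge\delta/2\},\qquad I_v'=\{j:|\xi_v(j)|\ge\delta/(4t)\}.$$
Then $1\le|I_v|\le4/\delta^4$ and $|I'_v|\le h$. Call an edge inside $V'$ *good* if its two maps are injective on the respective sets $I'_v$. At most $\varsigma h^2|E|$ edges inside $V'$ are not good, so at least $\delta^2|E|/4$ are good.

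On a good edge $e=\{u,v\}$, choose $j$ with $|\xi_u(j)|>\delta$ and put $l=\pi_{e,u}(j)$. The common fiber sum at $l$ exceeds $3\delta/4$ in modulus. The fiber at $v$ contains at most one element of $I'_v$, and its remaining elements contribute at most $\delta/4$. It therefore meets $I_v$.

Independent uniform labels from the sets $I_v$ thus satisfy each good edge with probability at least $\delta^8/16$. Some assignment then satisfies at least $\delta^{10}|E|/64>\epsilon|E|$ edges. ■

### 5.2 Lifting to large networks

**Definition 5.4.** For $\gamma_0>1$, a *$\gamma_0$-template* consists of:

- subsystems $i=1,\dots,k$ from $\mathfrak L$, with finitely supported random vectors $Y_i$ of means $m_i$;
- a number $\lambda_0\ge0$ and continuous functions $e_i\le d_i-\lambda_0\mathcal S_i$ that are bounded below;
- real numbers $\alpha_1,\alpha_2$, with $\alpha_1=0$ if all $m_i$ vanish.

Let $\beta=\sum_i\mathbb E\mathcal S_i(Y_i)$, and let $G_i$ be centered Gaussian with the covariance of $Y_i$. We require
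$$\sum_i\mathbb E\,d_i(Y_i)<\alpha_1+\alpha_2,\tag{5.1}$$
$$\gamma_0(\alpha_1a^2+\alpha_2b^2)\le\sum_i\mathbb E\,e_i(am_i+bG_i)+\lambda_0\beta\quad\text{for all }a,b\in\mathbb R.\tag{5.2}$$

**Lemma 5.5.** Under Assumption 5.1, fix a $\gamma_0$-template and $1\le\gamma<\gamma_0$. There are $\delta\in(0,1)$ and a construction assigning a network over $\mathfrak L$ and a level to every subspace $H\subseteq(\mathbb R^L)^V$, such that:

(i) If $H$ is $\delta$-flat, then $\mathcal B$ is a CBC for $\Xi(\gamma M)$.

(ii) If $H$ contains a labeling vector, then $\Xi(M)$ is unsafe.

(iii) Suppose all $m_i$ vanish, all $d_i$ are even, and some centered random vector $\xi$ in $H$ has $\mathbb E\xi_v\xi_v^\top=\mathbf I/L$ for all $v$. Then $\Xi(M)$ fails the compositional test.

The number $\delta$ is independent of $L$ and $V$. For fixed $L$ and rational $H$, the construction takes polynomial time. If the $e_i$ are convex, (i) and (ii) can be achieved with loop-free networks.

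**Proof.** *Step 1: creating slack.* Put $\sigma_1=\sum_i\mathcal S_i(m_i)$ and $\sigma_2=\sum_i\mathbb E\mathcal S_i(G_i)$, so $\beta=\sigma_1+\sigma_2$. We have $\sigma_2>0$. Otherwise $Y_i=m_i$ and $G_i=0$, and (5.2) at $a=b=1$ contradicts (5.1).

Let $\theta=\gamma/\gamma_0$. Choose $\rho>0$ so small that
$$(1-\theta)d_i-2\rho\mathcal S_i\ge-\frac{\rho\beta}{2k}\quad\text{for all }i.$$
This is automatic where $\mathcal S_i\le\beta/(4k)$, and elsewhere $d_i/\mathcal S_i$ has a positive lower bound.

Let $h_i$ be the convex envelope of the left side. It obeys the same lower bound. It is also superquadratic, because for every $A>0$ the left side has a convex minorant $A\mathcal S_i-\mathrm{const}$.

Set $f_i=\theta e_i+h_i$, $\lambda=\theta\lambda_0+\rho$, and $\epsilon=\rho\beta/6$. Each $f_i$ is continuous and superquadratic, and it is convex if $e_i$ is. Moreover,
$$f_i\le d_i-(\lambda+\rho)\mathcal S_i,\tag{5.3}$$
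$$\sum_i\mathbb Ef_i(am_i+bG_i)-\gamma(\alpha_1a^2+\alpha_2b^2)\ge-\lambda\beta+3\epsilon.\tag{5.4}$$

*Step 2: a uniform central limit estimate.* For $\ell=1,2,\dots$, choose uniformly bounded $Y_i^\ell$ converging in law to $Y_i$, each uniform on a list of $r_\ell$ rational points. Choose rational $\alpha_1^\ell\to\alpha_1$ and $\alpha_2^\ell\to\alpha_2$. If all $m_i$ vanish, keep the means and $\alpha_1^\ell$ equal to zero. Define $m_i^\ell,\sigma_1^\ell,\sigma_2^\ell$ accordingly, and choose rational $\beta^\ell\to\beta$ with $0<\beta^\ell<\sigma_1^\ell+\sigma_2^\ell$.

The functions
$$f_i^\ell(z)=\min_x\{f_i(x)+\ell\mathcal S_i(x-z)\}$$
are continuous, bounded below, and increase pointwise to $f_i$. For $a\in\mathbb R$ and $\zeta\in\mathbb R^L$, with independent copies $Y_{ij}^\ell$ of $Y_i^\ell$, put
$$\Phi_\ell(a,\zeta)=\sum_i\mathbb Ef_i^\ell\Big(am_i^\ell+\sum_{j=1}^L\zeta_j(Y_{ij}^\ell-m_i^\ell)\Big)-\gamma\big(\alpha_1^\ell a^2+\alpha_2^\ell\|\zeta\|^2\big).$$

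Choose $A>1$ such that $\gamma\alpha_1^\ell\le(A-1)\sigma_1^\ell$ and $\gamma\alpha_2^\ell\le(A-1)\sigma_2^\ell$ for large $\ell$. Since $f_i\ge2A\mathcal S_i-\mathrm{const}$, we have $f_i^\ell\ge A\mathcal S_i-\mathrm{const}$ for $\ell\ge2A$. Hence there is $C\ge0$ such that, for all large $\ell$ and all $L$,
$$\Phi_\ell(a,\zeta)\ge\sigma_1^\ell a^2+\sigma_2^\ell\|\zeta\|^2-C.\tag{5.5}$$

We claim that for all large $\ell$, all $a$ and all $L$,
$$\Phi_\ell(a,\zeta)\ge-\lambda\beta+2\epsilon\quad\text{unless $\zeta$ is $(1/\ell)$-peaked}.\tag{5.6}$$
Suppose there are counterexamples $(a_\ell,\zeta_\ell)$ for infinitely many $\ell$. By (5.5), $\|\zeta_\ell\|$ is bounded. So is $a_\ell$, unless all $m_i$ vanish, in which case we may take $a_\ell=0$. Pass to a subsequence with $a_\ell\to a$ and $\|\zeta_\ell\|\to b$.

As $\zeta_\ell$ is not peaked, eventually $\|\zeta_\ell\|_\infty\le1/\ell$. By Lindeberg's theorem, the argument of $f_i^\ell$ converges in law to $am_i+bG_i$. Bound $f_i^\ell$ below by $f_i^{\ell_0}$, apply the portmanteau theorem, and let $\ell_0\to\infty$. With (5.4), this gives $\liminf\Phi_\ell(a_\ell,\zeta_\ell)\ge-\lambda\beta+3\epsilon$, a contradiction.

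Fix $\ell\ge2$ so large that (5.5) and (5.6) hold, the approximants satisfy (5.1), $(C+2\epsilon)/\ell\le\epsilon$, and $\lambda(\beta-\beta^\ell)\le\epsilon$. Put $\delta=1/\ell$. If $H$ is $\delta$-flat, then
$$\frac1{|V|}\sum_v\Phi_\ell(a,\xi_v)\ge-\lambda\beta+\epsilon\ge-\lambda\beta^\ell\quad\text{for all }a\in\mathbb R,\ \xi\in H.\tag{5.7}$$
From now on, $Y_i,m_i,\alpha_1,\alpha_2,\sigma_1,\sigma_2$ denote the approximants, and $y_{i,1},\dots,y_{i,r}$ is the list defining $Y_i$.

*Step 3: the network.* The nodes are the triples $\nu=(i,v,\omega)\in[k]\times V\times[r]^L$, and node $\nu$ is a copy of subsystem $i$. Put $N'=|V|r^L$, and take the level $N'\beta^\ell$. Define a linear map on $\mathbb R\times H$ by
$$J(a,\xi)_{(i,v,\omega)}=am_i+\sum_j\xi_v(j)\,(y_{i,\omega_j}-m_i).$$
The subspaces $J(\mathbb R,0)$ and $J(0,H)$ are orthogonal in the inner product defined by $\mathcal B$. Writing $|\xi|^2=|V|^{-1}\sum_v\|\xi_v\|^2$, we have
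$$\mathcal B(J(a,\xi))=N'(\sigma_1a^2+\sigma_2|\xi|^2).$$
Let $\Pi_1,\Pi_2$ be the corresponding orthogonal projections, and set
$$q(x)=\frac{\alpha_1}{\sigma_1}\mathcal B(\Pi_1x)+\frac{\alpha_2}{\sigma_2}\mathcal B(\Pi_2x)-\ell\,\mathcal B(x-\Pi_1x-\Pi_2x),$$
omitting the first term if $\sigma_1=0$. Thus $q(J(a,\xi))=N'(\alpha_1a^2+\alpha_2|\xi|^2)$.

Let $W$ be the symmetric matrix of $q$, and take $M=\frac12(PD)^{-1}W$. For fixed $L$ and rational $H$, Gaussian elimination computes $M$ in polynomial time.

For (i), write $z=\Pi_1x+\Pi_2x=J(a,\xi)$. Using $\gamma\ge1$ and (5.7),
$$\gamma q(x)-\sum_\nu f_\nu(x_\nu)\le\gamma q(z)-\sum_\nu f_\nu^\ell(z_\nu)=-\frac{N'}{|V|}\sum_v\Phi_\ell(a,\xi_v)\le\lambda N'\beta^\ell.\tag{5.8}$$
Together with (5.3), this gives (3.2) for $\gamma M$.

For (ii), let $x^*=J(1,\xi)$ with $\xi$ a labeling vector. The states of the nodes with first index $i$ have exactly the distribution of $Y_i$. Hence $\mathcal B(x^*)>N'\beta^\ell$, and
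$$q(x^*)-\sum_\nu d_\nu(x^*_\nu)=N'\Big(\alpha_1+\alpha_2-\sum_i\mathbb E\,d_i(Y_i)\Big)>0.$$
This violates (3.1).

For (iii), take $X=J(0,\xi)$. At node $(i,v,\omega)$, its first two moments are those of $\pm y_{i,\omega_j}$ with a uniform sign and a uniform $j\in[L]$. These local laws complete $X$ to a pseudo-state with $\mathbb E\mathcal B(X)>N'\beta^\ell$. By evenness, its excess is $N'(\alpha_2-\sum_i\mathbb E\,d_i(Y_i))>0$. Lemma 4.1(ii) applies.

*Step 4: removing self-loops.* Suppose the $e_i$ are convex. We have $|q|\le\Lambda\mathcal B$ with $\Lambda$ independent of $H$. Choose an integer $K\ge2$ with $\gamma\Lambda/(K-1)\le\rho$.

Take $K$ copies $x^1,\dots,x^K$ of the state, with mean $\bar x$, and the level $KN'\beta^\ell$. Use the form
$$q_K=\frac1{K-1}\sum_{p\ne p'}(x^p)^\top Wx^{p'}=Kq(\bar x)-\frac1{K-1}\sum_pq(x^p-\bar x).$$
Its diagonal blocks vanish, so the associated network is loop-free. By (5.8) at $\bar x$, convexity of the $f_\nu$, and $\sum_p\mathcal B(x^p-\bar x)\le\sum_p\mathcal B(x^p)$,
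$$\gamma q_K\le\sum_{p,\nu}f_\nu(x_\nu^p)+\lambda KN'\beta^\ell+\rho\sum_p\mathcal B(x^p).$$
Now (5.3) gives (i). Taking all copies equal to $x^*$ gives (ii). ■

### 5.3 Optimality and the exact price

Call a test *sound* if it accepts only safe networks. It may use any method, including nonseparable or nonquadratic certificates.

**Theorem 5.6.** Let $\mathfrak L$ satisfy Assumption 5.1, and let $1\le\gamma<\gamma^*(\mathfrak L)$. Given a network over $\mathfrak L$ and a level, it is NP-hard to distinguish between the following cases:

- $\mathcal B$ is a CBC for $\Xi(\gamma M)$;
- $\Xi(M)$ is unsafe.

Consequently, unless P = NP, no sound polynomial-time test accepts $\Xi(M)$ whenever $\mathcal B$ is a CBC for $\Xi(\gamma M)$. The same holds within loop-free networks for $1\le\gamma<\gamma^*_{\rm lf}(\mathfrak L)$.

**Proof.** By Definition 2.4, some network fails the test with coupling $M$, although $\mathcal B$ is a CBC for $\gamma_0M$ with some $\gamma_0>\gamma$ and rate $\lambda_0$. Lemma 4.1(ii) provides a pseudo-state with positive excess and $\mathbb E\mathcal B(X)\ge\beta$. Raising the level preserves (3.2), so we may assume $\beta=\mathbb E\mathcal B(X)$.

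Let $m$ and $\Sigma$ be the mean and covariance of $X$. Put
$$\alpha_1=m^\top Wm,\qquad\alpha_2=\operatorname{tr}(W\Sigma),\qquad e_i=d_i-\lambda_0\mathcal S_i.$$
Positive excess is exactly (5.1). The CBC inequality reads
$$\gamma_0\,x^\top Wx\le\sum_ie_i(x_i)+\lambda_0\beta .$$
In the loop-free case its left side is affine in each $x_i$, so we may replace each $e_i$ by its convex envelope.

Evaluate this inequality at $am+bG$, where $G$ is centered Gaussian with covariance $\Sigma$. Taking expectations gives (5.2). We have obtained a $\gamma_0$-template, and Lemmas 5.5 and 5.3 complete the reduction. ■

By definition, the compositional test has the guarantee in Theorem 5.6 for every $\gamma>\gamma^*(\mathfrak L)$. The next theorem computes this threshold.

**Theorem 5.7.** Let $\mathfrak L$ satisfy Assumption 5.1. Suppose every dissipation function is even and hardening, with finite Gaussian index. Then
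$$\gamma^*(\mathfrak L)=\max_{\mathfrak L}\,\mathfrak g(d).$$
This is also the least $\gamma\ge1$ such that, for every network over $\mathfrak L$ and every level, safety of $\Xi(\gamma M)$ implies that $\Xi(M)$ passes the compositional test.

**Proof.** Both upper bounds follow from Theorem 4.2 and Lemma 3.3(ii). Since a CBC implies safety, it remains to prove $\gamma^*(\mathfrak L)\ge\gamma$ whenever $1\le\gamma<\mathfrak g(d)$ for some member.

Choose $\gamma_0\in(\gamma,\mathfrak g(d))$ and $Y$ with $\mathbb E\,d(G)>\gamma_0\mathbb E\,d(Y)$, where $G$ is centered Gaussian with the second moment of $Y$. Since $d$ is even, we may take $Y$ symmetric. Put $\beta=\mathbb E\mathcal S(Y)>0$.

The function $\psi(s)=\mathbb E\,d(\sqrt s\,G)$ is finite and convex, with $\psi(0)=0$. Let $\psi'$ be a subgradient at $1$, and put $\lambda_0=(\psi'-\psi(1))/\beta\ge0$. The subgradient inequality becomes
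$$\psi(1)b^2\le\psi(b^2)-\lambda_0\beta(b^2-1).$$
So $k=1$, $e=d-\lambda_0\mathcal S$, $\alpha_1=0$ and $\alpha_2=\psi(1)/\gamma_0$ define a $\gamma_0$-template.

Take $\delta$ from Lemma 5.5 and $|V|\ge2\delta^{-5}$. For large $L$ there are orthogonal $L\times L$ matrices $O_v$, $v\in V$, such that all entries of $O_uO_v^\top$ have modulus at most $1/|V|$ for $u\ne v$. Indeed, independent Haar matrices have this property with probability tending to one. Let
$$H=\{(O_v\zeta)_{v\in V}:\zeta\in\mathbb R^L\}.$$

Suppose $(O_v\zeta)_v$ has $h>0$ peaked blocks. Then $\|\zeta\|\le1/\delta$. From each of these blocks select a row of $O_v$ whose product with $\zeta$ exceeds $\delta$ in modulus. The Gram matrix of the selected rows has norm at most $2$, so $h\delta^2\le2/\delta^2$. Thus $h\le\delta|V|$, and $H$ is $\delta$-flat.

A centered Gaussian $\zeta$ with covariance $\mathbf I/L$ supplies the random vector required in Lemma 5.5(iii). Parts (i) and (iii) of that lemma give $\gamma^*(\mathfrak L)\ge\gamma$. ■

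**Remark 5.8.** The networks in these lower bounds have signed real weights, with $\|M\|$ bounded independently of $N$. The loss may be smaller on a particular topology. Also, Theorem 5.7 allows self-loops; for loop-free networks we claim its value only as an upper bound.

## 6 Case study: Two benchmarks

### 6.1 Lorenz networks

Consider the Lorenz subsystem used by Akbarzadeh et al. (2024),
$$\dot x=\big[10(x_2-x_1);\ 28x_1-x_2-x_1x_3;\ x_1x_2-\tfrac83x_3\big]+u+Dw,$$
with $D$ rational and invertible. Take $P=\mathbf I$ and $u=-20x-\|x\|^2x$. The cubic terms in $x^\top\dot x$ cancel, and the exact model has dissipation
$$d_0(x)=60x_1^2-76x_1x_2+42x_2^2+\tfrac{136}3x_3^2+2\|x\|^4\ \ge\ 11\|x\|^2+2\|x\|^4 .$$
By Lemma 3.3(iv) and Theorem 5.7, the price is exactly $3$. Any such network that is safe with tripled coupling passes the compositional test, whatever its size and topology. Guaranteeing a factor below $3$ is NP-hard.

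Now use noisy data and the dictionary of all monomials of degrees one and two. Suppose every consistent $[A\ B]$ is within spectral distance $\varrho<1/4$ of the true matrix. Since $\|z(x)\|\le21\|x\|+\|x\|^2+\|x\|^3$,
$$0\le d_0-d\le2\varrho\|x\|\,\|z(x)\|\le\varrho\big(43\|x\|^2+3\|x\|^4\big)\le4\varrho\,d_0 .$$
It follows that
$$3(1-4\varrho)\le\gamma^*\le\frac3{1-4\varrho}.$$
The upper bound comes from Lemma 3.3 and Theorem 4.2, and it also holds relative to safety. For the lower bound, multiply (3.2) for $d_0$ by $1-4\varrho$, and note that a network failing the test with $d_0$ also fails it with $d\le d_0$.

### 6.2 Product initial and unsafe sets

Consider $\dot x_i=-x_i^3+w_i$ with $\mathcal S_i=x_i^2$, so $d=2x^4$. Fix $1\le\gamma<3$. In the proof of Theorem 5.7 we may take $Y=\pm1$, which needs no rational approximation. Apply Lemma 5.5 to this template and the subspaces of Lemma 5.3. The level is $N\beta^\ell$ with $\beta^\ell<1$. Define
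$$X_0=\prod_i\{x_i^2\le\beta^\ell\},\qquad X_a=\prod_i\{x_i^2\ge1\}.$$

If $H$ is flat, then $\mathcal B$ proves that $X_a$ is unreachable from $X_0$, both for $\gamma M$ and for $M$.

If $H$ contains a labeling vector, then $x^*\in\{\pm1\}^N$ and $Mx^*=cx^*$ with $c=\alpha_2/2>1$. The curve $r(t)x^*$, with $\dot r=cr-r^3$ and $r(0)=\sqrt{\beta^\ell}$, is a solution. It starts in $X_0$ and reaches $X_a$.

Thus hardness at every factor below $3$ also holds for the product-set specification of Akbarzadeh et al. (2024).

## 7 Conclusion

For quadratic storage functions and nonnegative local dissipation, the loss of compositional dissipativity reasoning is bounded by an index of the individual subsystems. When this index is finite, the loss does not grow with the network. Under Assumption 5.1, no sound polynomial-time method has a better worst-case guarantee relative to the barrier inequality unless P = NP. Better guarantees must therefore use further structure, such as a restricted topology. The optimality question remains open for dissipation of only quadratic growth, for singular internal-input matrices, and for nonquadratic storage.
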